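# Stripes and square pinwheel crystals in the elastic net near threshold: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** The elastic net (EN) describes cortical maps of orientation and position as a compromise between stimulus coverage and continuity. Keil and Wolf derived its amplitude equations near the pattern formation threshold. For the standard stimulus ensembles, they concluded that the optimal maps are stripes or square pinwheel crystals. Their argument uses 23 cubic operators and numerical stability tests.

**Results.** We work in the same setting: the energy to fourth order, for finitely many critical modes. Six cumulants give this energy for every admissible ensemble with finite fourth moment. One algebraic identity then shows that, whenever stripes are stable, square crystals are stable, essentially complex planforms with two or more modes are unstable, and every optimum is a stripe pattern or a square crystal. For the standard ensembles with rigid retinotopy, completing a square verifies the hypothesis at every interaction range. For deformable retinotopy we give the exact condition, and show that the unrestricted claim is false. For sufficiently large fourth moment and interaction range, at fixed positive retinotopic stiffness, aperiodic planforms have lower energy than stripes and squares.

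**Conclusions.** Near threshold, the selection of stripes and squares follows from two elementary inequalities for one function of an angle.

## Introduction

In the visual cortex of carnivores and primates, preferred orientations form an aperiodic pattern around singular points called pinwheels. Pinwheel statistics are nearly the same in distantly related species [1], which makes them a demanding test for optimization theories. The EN of Durbin and Mitchison [2] is a standard theory of this kind. Its linear instability is well understood [3,4], but linear theory does not select a layout.

Keil and Wolf [5] addressed the selection problem by weakly nonlinear analysis. Their main result, which is not stated as a numbered theorem, has two parts. First, the amplitude equations have explicit coefficients that depend on the normalized stimulus ensemble only through its fourth moment. Second, for the two standard ensembles, stripes and square crystals are stable and one of them is optimal, while the essentially complex planforms with 2 to 20 modes are unstable. They also found aperiodic optima at large fourth moments.

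Here we prove the first part by expanding the energy instead of its gradient (Theorem 1). We prove the second part without enumerating planforms or computing eigenvalues (Theorem 2). The proof covers any number of modes at arbitrary angles. In [5] the second part is asserted for every stiffness of the retinotopic map. That assertion is false, and Theorem 2 gives the exact parameter set on which it holds. Theorem 3 treats large fourth moments asymptotically. No result of [5] is used.

## Results and Discussion

### Model definition

Let $z(\mathbf x)\in\mathbb C$ be the orientation map and $\mathbf x+\mathbf r(\mathbf x)$ the retinotopic map. The energy per unit area $\mathcal F[z,\mathbf r]$ is the mean over $\mathbf x\in\mathbb R^2$ of

$$
-\sigma^2\Big\langle\ln\int d^2x'\,e^{-\left(|s-z(\mathbf x')|^2+|\mathbf x-\mathbf x'-\mathbf r(\mathbf x')|^2\right)/2\sigma^2}\Big\rangle+\frac\eta2|\nabla z|^2+\frac{\eta_r}2|\nabla\mathbf r|^2 .
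$$

Here $0<\eta<1$ and $0\le\eta_r\le\infty$. The value $\eta_r=\infty$ means rigid retinotopy, $\mathbf r=0$. The brackets average over a rotation-invariant ensemble of stimuli $s\in\mathbb C$ with

$$\langle|s|^2\rangle=2,\qquad\langle|s|^4\rangle=4m<\infty .$$

Thus $m\ge1$. The standard ensembles are the circular one ($m=1$) and the uniform one on a disk ($m=4/3$).

From now on $\mathbf x$, $z$ and $\mathbf r$ are measured in units of $\sigma$. Put

$$t=\ln(1/\eta),\qquad\varepsilon=1-\eta,\qquad\sigma_*^2=1-\eta-\eta t .$$

The state $z=0$ loses stability at $\sigma=\sigma_*$, on the critical circle $|\mathbf k|^2=t$ (see Methods). The interaction range relative to the column spacing is $\sigma/\Lambda=\sqrt t/2\pi$.

A *planform* is any finite sum $z=\sum A_{\mathbf k}e^{i\mathbf k\cdot\mathbf x}$ over the critical circle. For a planform $z$ and a real trigonometric polynomial $\mathbf r$, the energy near threshold is

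$$
\lim_{\tau\to0}\,2\tau^{-4}\big(\mathcal F[\tau z,\tau^2\mathbf r]-\mathcal F[0,0]\big),\qquad\sigma^2=\sigma_*^2-\tau^2. \tag{1}
$$

Let $U(A)$ be its minimum over $\mathbf r$. The amplitude equations are $\dot A_{\mathbf k}=-\partial U/\partial\bar A_{\mathbf k}$.

A planform is *optimal* if it minimizes $U$ among all planforms. A stationary planform is *stable* if the Hessian of $U$ is positive definite transverse to translations and phase shifts, whichever finite set of further critical modes is admitted. It is *unstable* if the Hessian has a negative direction. As in [5], long-wave modulations are not considered.

### The energy near threshold

Set $\sigma=\sigma_*$ and

$$
y=\frac{\sigma^2}{\varepsilon^2}=\sum_{j\ge0}\frac{\varepsilon^j}{(j+1)(j+2)}\in\big(\tfrac12,1\big). \tag{2}
$$

For two critical wave vectors at angle $\alpha\in[0,\pi]$, define

$$
b=\eta^{1-\cos\alpha},\qquad
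\varphi=\frac{(b-\eta)^2}{\varepsilon^2b},\qquad
N=(b-\eta)^2-\sigma^2b^2+\eta\varepsilon=\eta\big[(1-b)^2+tb^2\big],
$$

$$
H=2y(1-b\varphi)-y^2(1-b^2)-\rho,\qquad\rho=\frac{yN^2}{\varepsilon^2(\eta_r+\sigma^2b^2)}. \tag{3}
$$

Equivalently, $\varphi=\sinh^2(\tfrac t2\cos\alpha)/\sinh^2\tfrac t2$. So $\varphi$ lies in $[0,1]$, is symmetric about $\pi/2$, vanishes only there, and equals $1$ at $0$ and $\pi$.

**Theorem 1.** *The limit (1) exists, and $U=-S+\varepsilon^4Q/4\sigma^2$, where $S=\sum|A_{\mathbf k}|^2$ and*

$$
Q=\frac m2\sum_{\mathbf k}|A_{\mathbf k}|^4+\sum_{\mathbf l\ne\mathbf k}g(\alpha)|A_{\mathbf k}|^2|A_{\mathbf l}|^2+\sum_{\mathbf l\ne\pm\mathbf k}f(\alpha)A_{\mathbf k}A_{-\mathbf k}\bar A_{\mathbf l}\bar A_{-\mathbf l}. \tag{4}
$$

*The last two sums run over ordered pairs, $\alpha$ is the angle between $\mathbf k$ and $\mathbf l$, and*

$$
g=m\varphi^2+H,\qquad f=g_+-\tfrac m2\varphi^2,\qquad g_\pm(\alpha)=\tfrac12\big[g(\alpha)\pm g(\pi-\alpha)\big]. \tag{5}
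$$

*Write $|z|^2=\sum P_{\mathbf q}e^{i\mathbf q\cdot\mathbf x}$. A minimizing distortion has the Fourier coefficients*

$$
\mathbf r_{\mathbf q}=-\frac{i\mathbf q\,NP_{\mathbf q}}{2|\mathbf q|^2(\eta_r+\sigma^2b^2)},\qquad b=e^{-|\mathbf q|^2/2},\quad\mathbf q\ne0. \tag{6}
$$

Multiplying the coefficients in (4) by $\varepsilon^4/2\sigma^6$ converts them to the units of [5].

Since $Q$ is homogeneous, it suffices to study it on the sphere $S=1$. Along a ray with $Q>0$, the minimum of $U$ is $-\sigma^2/(\varepsilon^4Q)$. Nonzero stationary planforms therefore correspond to critical points of $Q$ on the sphere with $Q>0$. Their stability is the same, and smaller $Q$ means lower energy.

### Two inequalities

**A completed square.** With $\psi=\varphi-yb$, Eqs. (3) and (5) read

$$
g=y(2-y)+(m-1)\varphi^2+\psi^2-\rho. \tag{7}
$$

Since $N=\varepsilon^2b\psi+\eta\varepsilon$, Cauchy–Schwarz gives, for $\eta_r>0$,

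$$N^2\le(\sigma^2b^2+\eta_r)\big(\varepsilon^4\psi^2/\sigma^2+\eta^2\varepsilon^2/\eta_r\big).$$

This says that $\rho\le\psi^2+y\eta^2/\eta_r$. Hence

$$
g\ge\gamma+(m-1)\varphi^2,\qquad\gamma=y\big(2-y-\eta^2/\eta_r\big). \tag{8}
$$

**Monotonicity at obtuse angles.** As $\alpha$ decreases from $\pi$ to $\pi/2$, $b$ increases from $\eta^2$ to $\eta$. On this interval $(b-\eta)^2$ decreases, and hence so do $b\varphi$, the positive quantity $N$, and $\rho$. Each of the three terms of $H$ therefore moves upward, and

$$
H(\alpha)\ge H(\pi)\qquad\text{for }\pi/2\le\alpha\le\pi. \tag{9}
$$

### Stripes and square crystals

Call a pair $\pm\mathbf k$ an *axis*. Three families of planforms are compared in [5]:

- *Orientation stripes* have one mode. They have $Q=Q_{\rm st}=m/2$ on the sphere.
- *Rhombic pinwheel crystals* are $z\propto\sin(\mathbf k_1\cdot\mathbf x)+i\sin(\mathbf k_2\cdot\mathbf x)$ and their translates. They are *square* if $\mathbf k_1\perp\mathbf k_2$, and then $Q=Q_{\rm sq}=3m/8+H(\pi)/4$.
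- An *essentially complex planform* ($n$-ECP) is a stationary planform consisting of one mode on each of $n$ equally spaced axes.

**Theorem 2.** *Stripes are stable if and only if*

$$
g(\alpha)>m/2\qquad\text{for all }0<\alpha\le\pi. \tag{10}
$$

*If (10) holds, then:*

1. *Square crystals are stable.*
2. *Every $n$-ECP with $n\ge2$ is unstable.*
3. *The optimal planforms are exactly the square crystals if $H(\pi)<m/2$, the stripes if $H(\pi)>m/2$, and both in the case of equality.*

The proof is in Methods. By (8), condition (10) holds whenever $\gamma>m/2$.

**Rigid retinotopy.** Here $\gamma=y(2-y)>3/4$ by (2). So *all conclusions of Theorem 2 hold at every interaction range whenever $m\le3/2$*. This includes both standard ensembles. Moreover,

$$H(\pi)=(1-y\eta^2)^2-(1-y)^2 .$$

The coefficients in (2) are positive and decreasing. Hence $y$ increases with $\varepsilon$, while $y\eta=(1-\varepsilon)y$ decreases. It follows that $H(\pi)$ increases strictly from $0$ to $1$ with $\sigma/\Lambda$. There is thus exactly one phase border, with squares below it and stripes above it. Solving $H(\pi)=m/2$ gives $\sigma/\Lambda\approx0.122$ for the circular ensemble and $0.150$ for the uniform one, as reported in [5].

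**Deformable retinotopy.** *All conclusions hold for both standard ensembles if $\eta\le1/3$ and $\eta_r\ge3\eta^2$*, in particular if $\eta_r=\eta\le1/3$. Indeed, then $y\ge\frac32-\frac34\ln3>\frac23$, so that $\gamma\ge y(\frac53-y)>\frac23\ge m/2$.

Some restriction on $\eta_r$ is necessary. Take $m=1$ and let $\eta\to1$ with $\eta_r>0$ fixed. Then $y\to\frac12$, $b\to1$, $\varphi\to\cos^2\alpha$ and $N/\varepsilon\to1$, so

$$g(\alpha)\to1-\cos^2\alpha+\cos^4\alpha-\frac1{2\eta_r}.$$

For $\eta_r<2$, the limit at $\alpha=\pi/4$ is below $1/2$, so stripes are unstable at short range. The optimality claim can fail as well. For $\eta_r=3/5$, four equal modes spaced by $\pi/4$ have $Q\to1/8$, whereas $Q_{\rm sq}\to1/6$ and $Q_{\rm st}=1/2$.

### Large fourth moments

**Theorem 3.**

1. *Fix $m>2$, $\eta_r\in(0,\infty]$ and $n\ge3$. For all sufficiently large $\sigma/\Lambda$, an $n$-ECP exists for each choice of modes, and it has lower energy than every planform with fewer than $n$ axes. Among the $n$-ECPs, exactly those with $n$ consecutive wave vectors have the lowest energy.*
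2. *Fix $\eta$ and $\eta_r$. As $m\to\infty$, the coefficients of $Q/m$ tend to $\frac12$, $\varphi^2$ and $\frac12\varphi^2$, with error $O(1/m)$. For the limiting functional, the energy of an $n$-ECP does not depend on which mode of each axis is used.*

For $n\ge4$ an $n$-ECP is aperiodic. Its wave vectors generate a group with $2n$-fold rotational symmetry, which cannot be a lattice. Part 1 thus accounts for the advantage of aperiodic, maximally anisotropic layouts found in [5]. Part 2 is the permutation symmetric limit of that paper.

## Discussion

### Summary

Theorems 1 and 2 give the amplitude equations and the selection result of [5] wherever that result is true. They also remove the restriction to three families of competitors and to $n\le20$.

All statements concern the quartic energy (1). Theorem 3 is asymptotic and does not identify the global optimum. We do not reprove the numerically drawn borders between aperiodic phases, the pinwheel statistics, or the simulations of [5].

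### Comparison to previous studies

In [5], the dynamics is expanded into eleven cubic operators, and eliminating the retinotopy produces twelve more. These are projected onto the critical modes, and stability is then tested numerically, configuration by configuration. Recent work on related models also proceeds operator by operator [6]. Here six cumulants replace the operators, and Eqs. (8), (9) and (14) replace the numerical tests.

For rigid retinotopy our $g$ agrees with [5]. Three formulas printed in the arXiv text differ from ours:

- In $f$, the terms $2e^{-k_c^2\sigma^2}$ and $2\cosh(k_c^2\sigma^2\cos\alpha)$ have the opposite signs. Our signs reproduce the phase borders reported there.
- The retinotopic coupling, our $-\rho$, is printed with a positive sign, with $b^{-2}$ in its denominator, and without $\cos\alpha$ in one exponent. Its sign must be negative, because relaxing $\mathbf r$ lowers the energy.
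- The distortion formula has $2\sqrt\eta\,b$ where $N$ has $2\eta b$.

The questions, the phase structure and the role of the fourth moment are due to Keil and Wolf. The general form (4) and the ECPs come from Wolf [7].

Our tools also have precedents. Gaussian mixture likelihoods have been expanded through cumulant generating functions in statistics [8,9]. The variables $(w,d,B)$ below are Stokes parameters, of the kind used in bifurcation theory by Swift [10]. Square crystals correspond to the alternating rolls of Silber and Knobloch [11]. Comparing cross-coupling with self-coupling is classical [12], as is shifting weight between two coordinates [13]. Subtracting squares until every pair term is nonnegative follows the idea of Delsarte's bounds [14].

## Conclusions

Near threshold, stability of stripes in the EN already forces every optimal planform to be a stripe pattern or a square crystal. Aperiodic optima can occur only where condition (10) fails. For that, the fourth moment must be large enough or the retinotopy soft enough.

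## Methods

### Expansion of the energy: proof of Theorem 1

**Cumulant expansion.** Write $\mathbf x'=\mathbf x-\boldsymbol\xi$. Let $E$ and $\kappa$ denote expectation and joint cumulants for a standard Gaussian $\boldsymbol\xi\in\mathbb R^2$. Fields inside them are evaluated at $\mathbf x-\boldsymbol\xi$. Up to a term independent of the fields, the logarithm in $\mathcal F[\tau z,\tau^2\mathbf r]$ is $\ln Ee^W$, where

$$
W=\tau X+\tau^2Y-\tfrac12\tau^4|\mathbf r|^2,\qquad X=\operatorname{Re}(\bar sz)/\sigma,\qquad Y=Z-\tfrac12P,
$$

with $Z=\boldsymbol\xi\cdot\mathbf r$ and $P=|z|^2$. Odd orders vanish on averaging over $s$. The even orders are

$$
\tau^2\big[EY+\tfrac12\kappa(X,X)\big]+\tau^4\big[-\tfrac12E|\mathbf r|^2+\tfrac12\kappa(Y,Y)+\tfrac12\kappa(X,X,Y)+\tfrac1{24}\kappa(X,X,X,X)\big].
$$

Averaging over $s$ replaces the arguments $(X,X)$ by $(z,\bar z)$, with a factor $1/\sigma^2$. It replaces $(X,X,X,X)$ by $(z,z,\bar z,\bar z)$, with a factor $3m/2\sigma^4$.

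The averaged remainder is $o(\tau^4)$. To see this, note that $W$ and its $\tau$-derivatives are $O(1+|s|+|\boldsymbol\xi|)$. Under the Gaussian law tilted by $e^W$, the $p$th moment of $|\boldsymbol\xi|$ is then $O((1+|s|)^p)$, as one sees by splitting the integral at a large multiple of $1+|s|$. Thus $\partial_\tau^4\ln Ee^W=O((1+|s|)^4)$, uniformly in $\mathbf x$, $|\tau|\le1$ and $\sigma$ near $\sigma_*$. Dominated convergence applies.

**Second order.** Let $\doteq$ denote equality of spatial means. On fields, $E$ acts as the self-adjoint Fourier multiplier $b=e^{-|\mathbf q|^2/2}$. The coefficient of $\tau^2$ in $2\mathcal F$ is

$$
\sigma^2P-\kappa(z,\bar z)+\eta|\nabla z|^2\doteq\sum\big(\sigma^2-1+e^{-|\mathbf k|^2}+\eta|\mathbf k|^2\big)|A_{\mathbf k}|^2 .
$$

The bracket is smallest at $|\mathbf k|^2=t$, where it equals $\sigma^2-\sigma_*^2$. This identifies the threshold and contributes $-S$ to (1).

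**Fourth order.** The coefficient of $\tau^4$ in $2\mathcal F$, multiplied by $4\sigma^2$, is the mean of

$$
4\sigma^4\big[|\mathbf r|^2-\kappa(Y,Y)\big]-4\sigma^2\kappa(z,\bar z,Y)+4\sigma^2\eta_r|\nabla\mathbf r|^2-\tfrac m2\kappa(z,z,\bar z,\bar z). \tag{11}
$$

We must show that its minimum over $\mathbf r$ is $\varepsilon^4Q$.

Put $D=-\nabla\cdot\mathbf r$. Gaussian integration by parts gives $E[uZ]=-E[\nabla\cdot(u\mathbf r)]$ for any field $u$. Hence $EZ=ED$ and $E[PZ]\doteq0$. Shifting $\mathbf x$ at fixed $\boldsymbol\xi$ gives $EZ^2\doteq|\mathbf r|^2$. Since $Ez=\sqrt\eta\,z$, for real $V$ we have

$$
\kappa(z,\bar z,V)=\kappa(P,V)-2\sqrt\eta\operatorname{Re}\big(\bar z\,E[zV]\big)+2\eta P\,EV .
$$

For $V=P$, the middle term is $\doteq-2\eta P^2$. For $V=Z$, it is $\doteq2\eta\operatorname{Re}(\bar z\,\nabla\cdot(z\mathbf r))\doteq-\eta\,\mathbf r\cdot\nabla P\doteq-\eta PD$. Parseval's identity now gives

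$$
\begin{aligned}
\kappa(P,P)&\doteq\sum(1-b^2)|P_{\mathbf q}|^2,\\
\kappa(P,Z)&\doteq-\sum b^2P_{\mathbf q}\bar D_{\mathbf q},\\
|\mathbf r|^2-\kappa(Z,Z)&\doteq\sum b^2|D_{\mathbf q}|^2,\\
\kappa(z,\bar z,P)&\doteq\sum\big[\varepsilon^2-(b-\eta)^2\big]|P_{\mathbf q}|^2,\\
\kappa(z,\bar z,Z)&\doteq-\sum(b^2+\eta-2\eta b)P_{\mathbf q}\bar D_{\mathbf q}.
\end{aligned}
$$

The frequency $\mathbf q=0$ contributes nothing. Each $\mathbf q\ne0$ contributes to the first three terms of (11) the amount

$$
\big[2\sigma^2\big(\varepsilon^2-(b-\eta)^2\big)-\sigma^4(1-b^2)\big]|P_{\mathbf q}|^2+4\sigma^2\big[N\operatorname{Re}(P_{\mathbf q}\bar D_{\mathbf q})+\sigma^2b^2|D_{\mathbf q}|^2+\eta_r|\mathbf q|^2|\mathbf r_{\mathbf q}|^2\big].
$$

We have $|\mathbf q||\mathbf r_{\mathbf q}|\ge|D_{\mathbf q}|$, with equality when $\mathbf r_{\mathbf q}\parallel\mathbf q$. The minimum is therefore attained at $D_{\mathbf q}=-NP_{\mathbf q}/[2(\eta_r+\sigma^2b^2)]$, which is (6). Its value is $\varepsilon^4H|P_{\mathbf q}|^2$. The two meanings of $b$ agree, because $|\mathbf k-\mathbf l|^2=2t(1-\cos\alpha)$.

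**Collecting modes.** A nonzero chord $\mathbf q=\mathbf k-\mathbf l$ of the circle arises only from the pairs $(\mathbf k,\mathbf l)$ and $(-\mathbf l,-\mathbf k)$. These coincide when $\mathbf l=-\mathbf k$. Thus

$$
\sum_{\mathbf q\ne0}H|P_{\mathbf q}|^2=\sum_{\mathbf l\ne\mathbf k}H(\alpha)|A_{\mathbf k}|^2|A_{\mathbf l}|^2+\sum_{\mathbf l\ne\pm\mathbf k}\frac{H(\alpha)+H(\pi-\alpha)}2A_{\mathbf k}A_{-\mathbf k}\bar A_{\mathbf l}\bar A_{-\mathbf l}, \tag{12}
$$

where the last sum has been symmetrized under $\mathbf l\to-\mathbf l$.

For the same reason, only quadruples of frequencies $\mathbf k,-\mathbf k,\mathbf l,-\mathbf l$ contribute to the mean of $\kappa(z,z,\bar z,\bar z)$. Put $a=\eta^{1+\cos\alpha}$, so that $ab=\eta^2$. Summing over the partitions of types $4$, $3+1$, $2+2$, $2+1+1$ and $1+1+1+1$, the cumulant of the four plane waves is

$$
1-4\eta-(1+a^2+b^2)+4\eta(1+a+b)-6\eta^2=-(a+b-2\eta)^2=-\varepsilon^4\varphi^2. \tag{13}
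$$

The terms of the three sums in (4) arise from one, two and one such quadruples, respectively. The last term of (11) therefore adds $m/2$, $m\varphi^2$ and $m\varphi^2/2$ to their coefficients. Together with (12), this gives (4) and (5). ∎

### Optimality and stability: proof of Theorem 2

**An identity.** For each axis $\pm\mathbf k_j$ put

$$
w_j=|A_{\mathbf k_j}|^2+|A_{-\mathbf k_j}|^2,\qquad d_j=|A_{\mathbf k_j}|^2-|A_{-\mathbf k_j}|^2,\qquad B_j=2A_{\mathbf k_j}A_{-\mathbf k_j}.
$$

Then $w_j^2=d_j^2+|B_j|^2$, and $\sum w_j=1$ on the sphere. A stripe pattern is one axis with $B=0$. A square crystal is two orthogonal axes with $d_1=d_2=0$ and $B_1=-B_2$.

Grouping (4) by axes gives, for any real $c$,

$$
Q=c+c\Big|\sum_jB_j\Big|^2+\sum_j\big[(Q_{\rm st}-c)d_j^2+2(Q_{\rm sq}-c)|B_j|^2\big]+\sum_{i\ne j}T_{ij}, \tag{14}
$$

$$
T_{ij}=(g_+-c)w_iw_j+g_-d_id_j+(f-c)\operatorname{Re}(\bar B_iB_j).
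$$

The coefficients of $T_{ij}$ are evaluated at the angle between $\mathbf k_i$ and $\mathbf k_j$. The terms containing $c$ cancel because $(\sum w_j)^2=1$.

By Cauchy–Schwarz, $|d_id_j|+|B_iB_j|\le w_iw_j$. So $T_{ij}\ge0$ if both $|g_-|$ and $|f-c|$ are at most $g_+-c$. Now $g_+\pm g_-$ are values of $g$, and $g_+-f=m\varphi^2/2\ge0$. It is therefore enough that

$$
g\ge c\qquad\text{and}\qquad g_++f\ge2c\qquad\text{on }(0,\pi). \tag{15}
$$

If both inequalities are strict, then $T_{ij}>0$ for any two occupied axes that are not orthogonal.

**Stripes.** Perturb the single mode $\mathbf k$ on the sphere. Each $f$-term of (4) contains at least three small amplitudes. To second order, therefore,

$$Q-Q_{\rm st}=2\sum_{\mathbf l\ne\mathbf k}\big(g(\alpha)-m/2\big)|A_{\mathbf l}|^2 .$$

So stability is equivalent to (10), which we assume from now on.

**ECPs.** On the modes of an ECP, $Q$ is a quadratic form in the intensities $|A_{\mathbf k}|^2$. Transfer intensity from one mode to another. The second derivative of $Q$ along this line is $4(m/2-g)<0$, which proves part 2.

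**Optima.** For $0<\alpha\le\pi/2$, Eqs. (5), (9) and (10) give

$$
g_++f=g(\alpha)+\tfrac12g(\pi-\alpha)+\tfrac12H(\pi-\alpha)>\tfrac34m+\tfrac12H(\pi)=2Q_{\rm sq}. \tag{16}
$$

By symmetry, $g_++f>2Q_{\rm sq}$ on all of $(0,\pi)$.

Take $c=\min(Q_{\rm st},Q_{\rm sq})$. This is positive, because $Q_{\rm sq}=m/8+g(\pi)/4$. By (10) and (16), both inequalities in (15) are strict, so (14) gives $Q\ge c$.

Equality requires $\sum B_j=0$ and pairwise orthogonal occupied axes. With one axis, this is a stripe pattern. With two axes, we also need

$$T_{12}=\big(g(\tfrac\pi2)-c\big)\big(w_1w_2+\operatorname{Re}\bar B_1B_2\big)=0 .$$

This forces $d_1=d_2=0$, so the planform is a square crystal. Finally, $Q_{\rm sq}-Q_{\rm st}=(H(\pi)-m/2)/4$. This proves part 3.

**Square crystals.** Perturb a square crystal on the axes $1,2$, and write $\bar B_1B_2=-|B_1B_2|e^{i\theta}$. Coordinates transverse to the symmetries are $w_1-w_2$, $d_1$, $d_2$, $\theta$, and the amplitudes on further axes.

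Put $H_\perp=H(\pi/2)=g(\pi/2)=f(\pi/2)$. To second order $|B_i|=w_i-d_i^2$ for $i=1,2$, and (14) with $c=0$ gives

$$
Q-Q_{\rm sq}=Q_{\rm sq}(w_1-w_2)^2+\tfrac14H_\perp\theta^2+\big(H_\perp-\tfrac m4-\tfrac12H(\pi)\big)(d_1^2+d_2^2)+\sum_{j>2}R_j .
$$

The first three coefficients are positive, since $Q_{\rm sq}>0$, $H_\perp>m/2$ and $H_\perp\ge H(\pi)$. If axis $j$ makes angles $\alpha$ and $\alpha'$ with the axes $1$ and $2$, then

$$
R_j\ge\big[g_+(\alpha)+g_+(\alpha')-|f(\alpha)-f(\alpha')|-2Q_{\rm sq}\big]w_j .
$$

The bracket is the sum of $g_+-f\ge0$ at one angle and $g_++f-2Q_{\rm sq}$ at the other. It is positive by (16), which proves part 1. ∎

### Long interaction ranges: proof of Theorem 3

**Comparison with fewer axes.** Let $\eta\to0$. Then $y\to1$, $\gamma\to1$ and $\rho=O(\eta^2t^2)$. Also $H(\pi)\to1$, and $g(\alpha)\to1$ for each fixed $\alpha\in(0,\pi)$.

On the modes of an $n$-ECP, with intensities $I_j$ summing to $1$, $Q$ therefore tends to the strictly convex function $1+(m/2-1)\sum I_j^2$. For small $\eta$ it has a unique critical point, close to $I_j=1/n$. This point is also stationary with respect to other modes, since every remaining term of (4) contains at least two vanishing amplitudes. Its value tends to $1+(m/2-1)/n$.

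By (8), $g_++f\ge2\gamma+(\frac32m-2)\varphi^2$, so (15) holds with $c=\gamma$. Moreover, $2(Q_{\rm sq}-\gamma)\to\frac32(m/2-1)$, which exceeds the limit of $Q_{\rm st}-\gamma$. For small $\eta$, Eq. (14) thus gives, for every planform with fewer than $n$ axes,

$$
Q\ge\gamma+(m/2-\gamma)\sum w_j^2\ge\gamma+\frac{m/2-\gamma}{n-1}\longrightarrow1+\frac{m/2-1}{n-1}.
$$

This exceeds the limiting value for the $n$-ECPs.

**Comparison among $n$-ECPs.** Put $\beta=\eta^{1-\cos(\pi/n)}$, so that $\eta t=o(\beta)$. By (7), up to $o(\beta^2)$, the difference $g-y(2-y)$ equals

- $(m-1)\beta^2$ at the angle $\pi/n$,
- $m\beta^2$ at the angle $\pi-\pi/n$,
- $0$ at the multiples of $\pi/n$ between these.

Among the $n$ pairs of neighboring axes, let $\nu$ have their occupied modes at the obtuse angle. The stationary intensities are $1/n+O(\beta^2)$. Hence

$$Q=C+2\nu\beta^2/n^2+o(\beta^2),$$

with $C$ independent of the choice of modes. The number $\nu$ equals the number of runs of consecutive occupied directions among the $2n$ directions on the circle. It is smallest exactly when there is a single run. This proves part 1.

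Part 2 follows from (5), because $H$ does not depend on $m$ and $\varphi(\pi-\alpha)=\varphi(\alpha)$. ∎

## References

1. Kaschube M, Schnabel M, Löwel S, Coppola DM, White LE, Wolf F: Universality in the evolution of orientation columns in the visual cortex. *Science* 2010, 330:1113.
2. Durbin R, Mitchison G: A dimension reduction framework for understanding cortical maps. *Nature* 1990, 343:644.
3. Wolf F, Geisel T: Spontaneous pinwheel annihilation during visual development. *Nature* 1998, 395:73.
4. Cho MW, Kim S: General representation of collective neural dynamics with columnar modularity. arXiv:q-bio/0405027.
5. Keil W, Wolf F: Coverage, continuity, and visual cortical architecture. *Neural Syst Circuits* 2011, 1:17. arXiv:1104.1946.
6. Wolf F, Schmidt KE, Keil W: Robustness of pinwheel stabilization by long-range interactions. arXiv:2612.45576.
7. Wolf F: Symmetry, multistability, and long-range interactions in brain development. *Phys Rev Lett* 2005, 95:208701.
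8. Katsevich A, Bandeira AS: Likelihood maximization and moment matching in low SNR Gaussian mixture models. arXiv:2006.15202.
9. Fan Z, Sun Y, Wang T, Wu Y: Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. *Commun Pure Appl Math* 2023.
10. Swift JW: Hopf bifurcation with the symmetry of the square. *Nonlinearity* 1988, 1:333.
11. Silber M, Knobloch E: Hopf bifurcation on a square lattice. *Nonlinearity* 1991, 4:1063.
12. Malomed BA, Nepomnyashchii AA, Tribelskii MI: Two-dimensional quasiperiodic structures in nonequilibrium systems. *Sov Phys JETP* 1989, 69:388.
13. Motzkin TS, Straus EG: Maxima for graphs and a new proof of a theorem of Turán. *Can J Math* 1965, 17:533.
14. Delsarte P, Goethals JM, Seidel JJ: Spherical codes and designs. *Geom Dedicata* 1977, 6:363.
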